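# On Optimal Convergence Rates of the dqds Algorithm with Gershgorin-Type and Local Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The dqds algorithm for the singular values of a bidiagonal matrix is known to converge with rate 1.5 when its shift is the Johnson bound. We determine the best asymptotic rate, in exact arithmetic, that shifts of this and related kinds can give. For scale-invariant Gershgorin-type bounds that stay away from zero near the identity matrix, the optimal rate is the golden ratio. Among those that apply one row–column symmetric formula to every row and matrix size, Johnson's rate and error constant are optimal. For shifts whose validity near the limit follows from a proper trailing block, the optimal rate is 2. With $\nu$ trial sweeps per iteration it is $2^\nu+1$, provided that each trial shift is a guaranteed upper or lower bound and that a leading block of order at least $\nu+2$ is seen only through the sweeps. These limits hold, and are attained, for every input with nonzero bidiagonal elements.

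## 1 Introduction

The singular values of a matrix are usually computed in two stages: an orthogonal reduction to an upper bidiagonal matrix $B$, and an iteration on $B$. The standard iteration is the differential quotient difference with shift (dqds) algorithm of Fernando and Parlett [6]. Each step makes one sweep through the matrix and subtracts a shift from the squared singular values. The shift must stay below the smallest of them, so it is natural to take it from a lower bound.

Aishima, Matsuo, Murota and Sugihara [2] proved that the algorithm converges for all such shifts, and that its rate is 1.5 for Johnson's Gershgorin-type bound [9]. Other shifts have since been analyzed one at a time; see the survey [4]. The rate is again 1.5 for the Ostrowski-type bound of Johnson and Szulc [10] and for the twisted shift of [13]. It is "super-1.5" for the Brauer-type bound of [10], which couples pairs of rows. A safeguarded shift formed from the last few elements converges superquadratically [3], and Rutishauser's shift [15], which needs a trial sweep, converges cubically [1]. Bounds built on traces of inverse powers of $BB^{\mathrm T}$ [11] reach high rates through further recurrences over the whole matrix. The closest optimality result known to us is due to Yamamoto [16], who showed that Laguerre's bound is the sharpest one determined by the first two traces.

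All these rates belong to particular formulas. They do not tell us whether 1.5 is a weakness of Johnson's formula or is forced on every bound of the same shape. Nor do they tell us whether a better use of the last few elements, or of a trial sweep, could exceed the rates 2 and 3.

We answer these questions with four results.

1. A Gershgorin-type bound is a minimum of scale-invariant terms, each involving one diagonal element and its two neighbours. If it stays away from zero near the identity, its rate is at most $(1+\sqrt5)/2$ (Theorem 4.1). A bound without square roots attains this rate (Theorem 4.3). More generally, the optimal rate is an explicit function of the accuracy of the bound near the identity, and it falls to 1.5 at Johnson's accuracy.
2. If one formula, symmetric in row and column, is used for all rows and matrix sizes, then neither Johnson's rate nor its error constant can be improved (Theorem 4.2).
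3. If the validity of the shift near the limit follows from a proper trailing block, the rate is at most 2, and superquadratic convergence can gain only a geometric factor. We find the best ratio of this factor for each block size (Theorems 5.1 and 5.2).
4. With $\nu$ trial sweeps, under the two conditions in the abstract, the optimal rate is $2^\nu+1$ (Theorems 6.1 and 6.2). Thus Rutishauser's rate is optimal for one trial sweep, and two and three trial sweeps give the rates 5 and 9.

The last result is an analogue for dqds of the theory of optimal root-finding [5, 12]. From that theory we borrow the use of interpolation, and the device of perturbing a function by a multiple of the polynomial that vanishes at all points sampled so far. The inductions in Lemmas 4.3 and 5.2 are in the spirit of chain-sequence bounds [8]. Our upper limits do not apply to trace-based shifts.

## 2 Notation

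Let $m\ge2$ and

$$
B=\begin{pmatrix}\sqrt{q_1}&\sqrt{e_1}&&\\&\sqrt{q_2}&\ddots&\\&&\ddots&\sqrt{e_{m-1}}\\&&&\sqrt{q_m}\end{pmatrix},\qquad e_0=e_m=0 .
$$

As in [2, 6], we work under the following assumption.

> **Assumption (A)** The numbers $q_1,\dots,q_m$ and $e_1,\dots,e_{m-1}$ are positive.

The set of these matrices is denoted by $\mathcal B_m$. We write $B_k$ for the leading $k\times k$ block of $B$ and $\delta(B)$ for the square of its smallest singular value. The singular values $\sigma_1>\dots>\sigma_m$ of the input matrix are distinct, and we put

$$
g_k=\sigma_k^2-\sigma_m^2,\qquad g=g_{m-1}.
$$

The letters $c$ and $C$ denote positive constants that are independent of the iteration number and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\sim b$ for $a/b\to1$.

## 3 The dqds algorithm

This section collects the facts about the algorithm that we need. A *sweep* with shift $t$ computes

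$$
d_1(t)=q_1-t,\qquad d_{k+1}(t)=\frac{q_{k+1}d_k(t)}{d_k(t)+e_k}-t\quad(k=1,\dots,m-1).\tag{1}
$$

**Algorithm 3.1** (dqds). Set $B^{(0)}=B$. For $n=0,1,\dots$, choose a shift $s^{(n)}$, evaluate (1) for $B^{(n)}$ at $t=s^{(n)}$, and set

$$
q_k^{(n+1)}=d_k+e_k^{(n)}\quad(k\le m),\qquad e_k^{(n+1)}=e_k^{(n)}q_{k+1}^{(n)}/q_k^{(n+1)}\quad(k\le m-1).
$$

The numbers $d_k(t)+e_k$ are the pivots of $BB^{\mathrm T}-tI$. Let $T$ be the leading principal submatrix of $BB^{\mathrm T}$ of order $m-1$. Then

$$
\frac1{d_k(t)}=\big[(B_kB_k^{\mathrm T}-tI)^{-1}\big]_{kk},\qquad
R(t):=\frac1{d_{m-1}(t)+e_{m-1}}=\big[(T-tI)^{-1}\big]_{m-1,m-1},\tag{2}
$$

$$
d_m(t)=q_m-t-e_{m-1}q_mR(t).\tag{3}
$$

**Lemma 3.1** (Admissible shifts). *For $B\in\mathcal B_m$ and $t\ge0$, we have $t<\delta(B)$ if and only if $d_k(t)>0$ for all $k$. Moreover, $\delta(B)<q_m$.*

*Proof.* If all $d_k(t)$ are positive, so are the pivots of $BB^{\mathrm T}-tI$. Conversely, $\delta(B_k)\ge\delta(B)$ because $B_k^{\mathrm T}B_k$ is a principal submatrix of $B^{\mathrm T}B$. Hence $t<\delta(B)$ makes $B_kB_k^{\mathrm T}-tI$ positive definite, and $d_k(t)$ is its last pivot. Finally, $\delta(B)$ is at most the smaller eigenvalue of the trailing $2\times2$ block of $BB^{\mathrm T}$, which is less than $q_m$. □

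A shift is *admissible* if $0\le s^{(n)}<\delta(B^{(n)})$. A *run* is an infinite sequence of iterations with admissible shifts. We abbreviate

$$
Q_n=q_m^{(n)},\qquad E_n=e_{m-1}^{(n)},\qquad\delta_n=\delta(B^{(n)}).
$$

These satisfy

$$
Q_{n+1}+E_{n+1}=Q_n-s^{(n)},\qquad E_{n+1}=E_nQ_n/q_{m-1}^{(n+1)},\qquad\delta_{n+1}=\delta_n-s^{(n)}.\tag{4}
$$

**Theorem 3.1** (Global convergence [2, Theorem 4.1]). *In every run, $\sum_ns^{(n)}\le\sigma_m^2$, $e_k^{(n)}\to0$, and $q_k^{(n)}\to\sigma_k^2-\sum_ls^{(l)}$.*

We call a run *complete* if $Q_n\to0$. In a complete run,

$$
q_k^{(n)}\to g_k,\qquad e_k^{(n+1)}/e_k^{(n)}\to g_{k+1}/g_k,\qquad E_{n+1}\sim E_nQ_n/g.\tag{5}
$$

In any other run, $E_{n+1}/E_n$ has a positive limit, so convergence is only linear. Also, $B^{(n)}$ then tends to a nonsingular diagonal matrix while $s^{(n)}\to0$. A shift rule is *nondegenerate* if it is bounded below by a positive constant near each nonsingular diagonal matrix. Such a rule therefore produces only complete runs.

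A run has *rate $p$* if $\log E_{n+1}/\log E_n\to p$. For $p>1$, it has *rate at most $p$* if $E_n\ge\exp(-Cp^n)$ for all large $n$. This excludes $E_{n+1}=O(E_n^{p'})$ for every $p'>p$. It holds whenever $E_{n+1}\ge\rho^nE_n^p$ for some $\rho>0$ and all large $n$.

## 4 Convergence rate of the dqds with Gershgorin-type bounds

In this section we find the optimal rate for bounds of the same shape as Johnson's.

**Definition 4.1.** A *Gershgorin-type bound* of size $m$ is a function

$$
\Lambda(B)=\min_{1\le k\le m}\phi_k(e_{k-1},q_k,e_k)
$$

such that $\Lambda\le\delta$ on $\mathcal B_m$, and each $\phi_k$ is nonnegative and positively homogeneous of degree one. The associated shift is $s^{(n)}=\Lambda(B^{(n)})$.

No continuity is assumed. Johnson's bound corresponds to

$$
\phi_k(x,y,z)=\max\{0,\sqrt y-\tfrac12(\sqrt x+\sqrt z)\}^2 .
$$

We measure accuracy on the matrix $J_x$ with all $q_k=1$ and $e_1=\dots=e_{m-1}=x$. We say that $\Lambda$ has *exponent* $\beta\in(0,\frac12]$ if $\Lambda(J_x)\ge1-O(x^\beta)$ as $x\to0$. It has *exponent* $0$ if merely $\liminf_{x\to0}\Lambda(J_x)>0$. A bound that is exact at the identity and Lipschitz there in the elements of $B$, as Johnson's is, has exponent $\frac12$.

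Define

$$
p(\beta)=\frac{1+\beta+\sqrt{(1-\beta)(5-\beta)}}2,\qquad\text{so that}\quad(p-1)(p-\beta)=1-\beta.\tag{6}
$$

This function decreases from $p(0)=(1+\sqrt5)/2$ to $p(\frac12)=\frac32$.

The last term of the bound does not see $q_{m-1}$. The first lemma shows that it must therefore leave a definite margin.

**Lemma 4.1** (Margin of the last row). *If $\Lambda$ has exponent $\beta$, there is $c>0$ such that*

$$
q-\phi_m(e,q,0)\ge c\min\{q,\ q^\beta e^{1-\beta}\}\qquad(q,e>0).
$$

*Proof.* By homogeneity we may take $q=1$ and $e=r$. Suppose that $K\ge1$ satisfies $K\Lambda(J_{r/K})\ge1$. Let $X$ have $q_1=\dots=q_{m-1}=K$, $q_m=1$ and $e_1=\dots=e_{m-1}=r$.

The first $m-1$ terms of $\Lambda(X)$ are $K$ times those of $\Lambda(J_{r/K})$, so they are at least $1>\delta(X)$. Hence $\phi_m(r,1,0)\le\delta(X)\le1-h$, where $1-h$ is the smaller eigenvalue of the trailing $2\times2$ block of $XX^{\mathrm T}$. This means

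$$
h\,(K-1+r+h)=r,\qquad0<h\le\min\{1,\sqrt r\}.\tag{7}
$$

Choose $K_0\ge1$ with $\Lambda(J_x)\ge1/K_0$ for $x\le1/K_0$. Then $K=K_0\max\{1,r\}$ is permitted, and (7) gives

$$
h\ge\frac r{K+r}\ge\frac{\min\{1,r\}}{K_0+1}.
$$

This settles the case $\beta=0$. For $\beta>0$ it settles the case where $r$ is bounded away from zero.

Now let $\beta>0$, let $r$ be small, and write $\Lambda(J_x)\ge1-Cx^\beta$. Then $K=1+2Cr^\beta$ is permitted, and (7) gives $h\ge r/(2Cr^\beta+r+\sqrt r)\ge cr^{1-\beta}$. □

**Lemma 4.2.** *Let $0\le\beta\le\frac12$, and suppose that a complete run satisfies $Q_n-s^{(n)}\ge c\min\{Q_n,Q_n^\beta E_n^{1-\beta}\}$. Then $E_n/Q_n\to0$ and $Q_{n+1}\sim Q_n-s^{(n)}$.*

*Proof.* By (4) and (5),

$$
\frac{E_{n+1}}{Q_{n+1}+E_{n+1}}=O\big(\max\{E_n,\ Q_n^{1-\beta}E_n^\beta\}\big)\to0.\qquad\square
$$

The next theorem is the upper limit. In the rest of this section we write $x_n=\log(g/Q_n)$ and $y_n=\log(g/E_n)$.

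**Theorem 4.1** (Upper limit for Gershgorin-type bounds). *If a Gershgorin-type bound has exponent $\beta\in[0,\frac12]$, then every run with its shift has rate at most $p(\beta)$.*

*Proof.* We may assume that the run is complete. Since $s^{(n)}\le\phi_m(E_n,Q_n,0)$, Lemmas 4.1 and 4.2 give $Q_{n+1}\ge cQ_n^\beta E_n^{1-\beta}$ for large $n$. Together with (5), this yields

$$
x_{n+1}\le\beta x_n+(1-\beta)y_n+C,\qquad y_{n+1}\le x_n+y_n+C.
$$

Put $p=p(\beta)$ and $M_n=\max\{x_n/(p-1),\,y_n\}$. By (6) we have $\beta(p-1)+1-\beta=p(p-1)$. Hence $M_{n+1}\le pM_n+C$, and so $y_n\le M_n=O(p^n)$. □

For Johnson's bound, Theorem 5.1 of [2] states that $E_{n+1}/E_n^{3/2}\to1/\sqrt g$. The next theorem shows that no symmetric bound does better. It needs no assumption on the exponent.

**Theorem 4.2** (Optimality of the Johnson bound). *Suppose that a single function $\phi$ with $\phi(x,y,z)=\phi(z,y,x)$, used for all $k$, defines a Gershgorin-type bound of size $m$ and also of size 2. Then every run with its shift satisfies*

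$$
\liminf_{n\to\infty}\frac{E_{n+1}}{E_n^{3/2}}\ge\frac1{\sqrt{\sigma_{m-1}^2-\sigma_m^2}}.
$$

*Proof.* For the $2\times2$ matrix $J_r$, both terms equal $\phi(r,1,0)$. Thus $\phi(r,1,0)\le1-h$, where $h$ solves (7) with $K=1$. This $h$ satisfies $h\ge c\min\{1,\sqrt r\}$, and $h\sim\sqrt r$ as $r\to0$.

If the run is not complete, the ratio in question tends to infinity. Otherwise Lemma 4.2 applies with $\beta=\frac12$, and by (5),

$$
Q_{n+1}\ge(1-o(1))\sqrt{Q_nE_n}=(1-o(1))\sqrt{gE_{n+1}}.
$$

The claim follows from $E_{n+2}\sim E_{n+1}Q_{n+1}/g$. □

We now construct bounds that attain Theorem 4.1. For $0<\beta\le\frac12$, let $\phi_k$ be the largest $t\ge0$ with

$$
\big(t^\beta+2e_k^\beta\big)\big(t^{1-\beta}+e_{k-1}^{1-\beta}\big)\le q_k,\tag{8}
$$

or $0$ if there is none. Put $\Lambda_\beta=\min_k\phi_k$. For $\beta=\frac12$, and with the factor 2 removed, this is the Ostrowski-type bound of [10]. For $\beta=0$ we read $t^0=1$, $e_k^0=1$ for $k<m$, and $e_m^0=0$. This gives

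$$
\Lambda_0=\max\Big\{0,\ \min\Big\{\min_{k<m}\big(\tfrac13q_k-e_{k-1}\big),\ \ q_m-e_{m-1}\Big\}\Big\}.\tag{9}
$$

**Lemma 4.3.** *For $0\le\beta\le\frac12$, $\Lambda_\beta$ is a nondegenerate Gershgorin-type bound of exponent $\beta$, and $\Lambda_\beta<\delta$ on $\mathcal B_m$.*

*Proof.* Homogeneity is clear. Suppose that $t=\Lambda_\beta(B)>0$, and put $r_k=e_k/t$. The left side of (8) increases with $t$, so

$$
q_k\ge t(1+2r_k^\beta)(1+r_{k-1}^{1-\beta})\qquad(k=1,\dots,m),
$$

where $r_m^\beta=0$. In particular, $d_1(t)\ge2tr_1^\beta$. If $k<m$ and $d_k(t)\ge2tr_k^\beta$, then $e_k/d_k(t)<r_k^{1-\beta}$, and therefore

$$
d_{k+1}(t)=\frac{q_{k+1}}{1+e_k/d_k(t)}-t>2tr_{k+1}^\beta .
$$

All $d_k(t)$ are thus positive, and $t<\delta(B)$ by Lemma 3.1.

At a nonsingular diagonal matrix the term $\phi_k$ has the limit $q_k$, or $q_k/3$ when $\beta=0$ and $k<m$. This gives nondegeneracy and exponent $0$. For $\beta>0$ and small $x$, the value $t=1-4x^\beta$ satisfies (8) in every row of $J_x$. □

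**Theorem 4.3** (Attainment of the optimal rate). *Let $0\le\beta\le\frac12$ and $p=p(\beta)$. For every $B\in\mathcal B_m$, the dqds with the shift $\Lambda_\beta$ satisfies*

$$
\lim_{n\to\infty}\frac{E_{n+1}}{E_n^{\,p}}=\frac1{(\sigma_{m-1}^2-\sigma_m^2)^{p-1}}.
$$

*In particular, the shift (9) has rate $(1+\sqrt5)/2$.*

*Proof.* The run is complete by Lemma 4.3. The terms with $k<m$ have positive limits, whereas $\phi_m\le Q_n\to0$. Hence $s^{(n)}=\phi_m$ for large $n$.

By Lemmas 4.1 and 4.2, $E_n/Q_n\to0$. So $s=s^{(n)}$ eventually solves $s+s^\beta E_n^{1-\beta}=Q_n$. It follows that $s^{(n)}\sim Q_n$ and $Q_{n+1}\sim Q_n^\beta E_n^{1-\beta}$. With (5), we obtain

$$
x_{n+1}=\beta x_n+(1-\beta)y_n+o(1),\qquad y_{n+1}=x_n+y_n+o(1).
$$

Put $u_n=x_n-(p-1)y_n$. By (6), $u_{n+1}=(1+\beta-p)u_n+o(1)$. Since $|1+\beta-p|\le p-1<1$, we have $u_n\to0$. Therefore $y_{n+1}-py_n=u_n+o(1)\to0$, which is the claim. □

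Within this class, accuracy near the identity and asymptotic speed are thus in conflict. The crude bound (9) is the fastest because it charges almost the whole effect of $e_{m-1}$ to row $m-1$, whose term eventually does not affect the minimum.

## 5 Convergence rate of the dqds with local shifts

In this section we drop homogeneity and let the shift use a whole trailing block. We show that the optimal rate rises to 2 and no further.

Fix a complete run. Let $U_\eta$ be the set of matrices in $\mathcal B_m$ with $|q_k-g_k|<\eta$ and $e_k<\eta$ for all $k$. By (5), $B^{(n)}\in U_\eta$ for large $n$.

**Definition 5.1.** Let $2\le w\le m-1$. The run is *$w$-local* if there is $\eta>0$ such that, for all large $n$, we have $s^{(n)}\le\delta(X)$ for every $X\in U_\eta$ with the same trailing $w\times w$ block as $B^{(n)}$.

The definition does not restrict how the shift is computed. Decreasing $\eta$ only weakens the condition, so we take $\eta$ small. By continuity, for $X\in U_\eta$ and $0\le t\le\eta$ we then have

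$$
g/2\le d_k(t)\le2g_1\quad(k<m),\qquad-2\le d_m'(t)\le-1,\tag{10}
$$

where the second estimate uses (2) and (3). By Lemma 3.1, $\delta(X)$ is the unique zero of $d_m$ in $[0,\eta]$. Hence (3) and (5) give

$$
Q_n-\delta_n\sim E_nQ_n/g\sim E_{n+1},\qquad E_{n+2}\sim E_{n+1}\delta_{n+1}/g.\tag{11}
$$

The next lemma measures the influence of the upper part of the matrix on $\delta$.

**Lemma 5.1** (Sensitivity). *Let $1\le j\le m-1$, and let $X,\tilde X\in U_\eta$ share the elements $e_j,q_{j+1},\dots,e_{m-1},q_m$. Then, with $\delta=\delta(X)$,*

$$
\delta(\tilde X)-\delta=\Theta\;q_m\,e_j\cdots e_{m-1}\,\big(\tilde d_j(\delta)-d_j(\delta)\big),\qquad\Theta\asymp1.
$$

*Proof.* For $k\ge j$, the recurrence (1) gives

$$
\tilde d_{k+1}-d_{k+1}=\frac{q_{k+1}e_k\,(\tilde d_k-d_k)}{(d_k+e_k)(\tilde d_k+e_k)}.\tag{12}
$$

Apply this at $t=\delta$ for $k=j,\dots,m-1$, and use (10) and $d_m(\delta)=0$. We find that $\tilde d_m(\delta)$ has the form of the right side of the assertion. By (10), $\tilde d_m(\delta)$ is also $\delta(\tilde X)-\delta$ times a factor in $[1,2]$. □

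**Theorem 5.1** (Upper limit for local shifts). *Let $2\le w\le m-1$ and $j=m-w+1$. A complete $w$-local run satisfies*

$$
E_{n+2}\ge c\,E_{n+1}^2\,e_j^{(n)}\cdots e_{m-2}^{(n)}\tag{13}
$$

*for large $n$, the product being 1 if $w=2$. Consequently its rate is at most 2, and*

$$
\liminf_{n\to\infty}\left(\frac{E_{n+1}}{E_n^2}\right)^{1/n}\ge\frac{\sigma_{m-1}^2-\sigma_m^2}{\sigma_{m-w+1}^2-\sigma_m^2}.\tag{14}
$$

*Proof.* For large $n$ we have $B^{(n)}\in U_{\eta/2}$. Obtain $X\in U_\eta$ from $B^{(n)}$ by adding $\eta/2$ to $e_{j-1}$. This leaves the trailing block unchanged. By (1) and (10), it lowers $d_j(\delta_n)$ by at least a positive constant. Locality and Lemma 5.1 now give

$$
\delta_{n+1}=\delta_n-s^{(n)}\ge\delta_n-\delta(X)\ge c\,Q_nE_n\,e_j^{(n)}\cdots e_{m-2}^{(n)}.
$$

With (11), this proves (13). By (5), the $n$th root of the product in (13) tends to $g_{m-1}/g_j$, which proves (14). □

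The theorem covers bounds that inspect the whole matrix through windows of fixed width.

**Corollary 5.1.** *Let $2\le w\le m-1$. Let $\Lambda$ be a minimum of finitely many terms, each depending only on one principal block of $w$ consecutive rows. If $\Lambda$ is nondegenerate and $0\le\Lambda\le\delta$ on $\mathcal B_m$, then every run with the shift $\Lambda$ is complete and $w$-local.*

*Proof.* Completeness follows from nondegeneracy. Terms that belong to blocks other than the trailing one do not involve $q_m$. Replacing $q_m$ by $g$ and using nondegeneracy, we see that on $U_\eta$ they are at least some $c>0$, uniformly for small $\eta$. But $\Lambda<q_m<\eta$ on $U_\eta$. So for $\eta<c$, the restriction of $\Lambda$ to $U_\eta$ is a function of the trailing block alone. □

To attain (14), we first need a condition that protects the upper rows. Put

$$
\gamma(B)=\min_{1\le k\le m-1}q_k\Big(\frac13-\frac{2e_{k-1}}{q_{k-1}}\Big),
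$$

where the term with $k=1$ is $q_1/3$.

**Lemma 5.2.** *If $0\le t\le\gamma(B)$, then $d_k(t)>q_k/2$ for $k\le m-1$.*

*Proof.* We have $d_1(t)\ge2q_1/3$. If $d_{k-1}(t)>q_{k-1}/2$, then (1) gives $d_k(t)\ge q_k(1-2e_{k-1}/q_{k-1})-t\ge2q_k/3$. □

For $2\le w\le m$ and $j=m-w+1$, define

$$
\ell_j=\frac{q_j}2,\qquad\ell_{k+1}=\max\Big\{\frac{q_{k+1}}2,\ \frac{q_{k+1}\ell_k}{\ell_k+e_k}-q_m\Big\}\quad(j\le k\le m-2),
$$

$$
\ell=\frac{q_m\ell_{m-1}}{\ell_{m-1}+e_{m-1}},\qquad s=\max\{0,\min\{\gamma,\ell\}\}.\tag{15}
$$

**Theorem 5.2** (Attainment for local shifts). *The shift (15) is nondegenerate, and it is admissible for every $B\in\mathcal B_m$. For $w\le m-1$ its runs are $w$-local, have rate 2, and satisfy (14) with a limit and with equality.*

*Proof.* Suppose that $s>0$. Then $s\le\gamma$ and $s\le\ell<q_m$. Lemma 5.2 and induction give $d_k(s)>\ell_k$ for $j\le k\le m-1$. Hence $d_m(s)>\ell-s\ge0$, and $s$ is admissible. Nondegeneracy follows from $\ell_{m-1}\ge q_{m-1}/2$. For $w\le m-1$, Corollary 5.1 applies, and so (13) holds.

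It remains to prove the reverse of (13). For large $n$ we have $s^{(n)}=\ell$, and each maximum defining $\ell_{k+1}$ is attained by its second argument. Put $\Delta_k=|d_k(\delta_n)-\ell_k|$. Then $\Delta_j\le C$, and the calculation behind (12) gives

$$
\Delta_{k+1}\le Ce_k^{(n)}\Delta_k+(Q_n-\delta_n)\quad(j\le k\le m-2),\qquad\delta_n-\ell\le CQ_nE_n\Delta_{m-1}.
$$

By (11), it follows that

$$
\delta_{n+1}\le CE_{n+1}\big(e_j^{(n)}\cdots e_{m-2}^{(n)}+E_{n+1}\big).
$$

By (5), $E_{n+1}$ decays faster than any geometric sequence, so the product dominates inside the parentheses. The second relation in (11) now gives the reverse of (13). □

## 6 Convergence rate of the dqds with trial sweeps

In this section the strategy may make $\nu\ge1$ trial sweeps before each iteration and discard their results. We keep the complete run and the sets $U_\eta$ of Section 5.

Fix $j$ with $\nu+2\le j\le m-1$. The strategy is shown the elements $e_j,q_{j+1},\dots,q_m$. For each trial shift $t\in[0,q_m]$ that it submits, it is also shown $d_j(t)$. On $U_\eta$ these data determine the last $m-j$ rows produced by the trial sweep, and whether $t$ is admissible. Two matrices are *indistinguishable after* $t_1,\dots,t_i$ if they yield the same data.

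**Definition 6.1.** The run is *certified with $\nu$ trial sweeps* if there is $\eta>0$ such that the following holds for all large $n$. There are $t_1,\dots,t_\nu\in[0,Q_n]$ such that, with $t_{\nu+1}=s^{(n)}$, each $t_i$ is either a lower bound or an upper bound for $\delta$ on the set of matrices in $U_\eta$ that are indistinguishable from $B^{(n)}$ after $t_1,\dots,t_{i-1}$.

We use two classical facts. Let $\mu_1,\dots,\mu_j$ be the eigenvalues of $B_jB_j^{\mathrm T}$, with unit eigenvectors $v_a$, and let $\chi(t)=\prod_a(\mu_a-t)$. By (2),

$$
\frac1{d_j(t)}=\sum_{a=1}^j\frac{\omega_a}{\mu_a-t},\qquad\omega_a=v_a(j)^2.
$$

The first fact [14, §7.9] is

$$
\big|v_a(1)\,v_a(j)\,\chi'(\mu_a)\big|=\prod_{k<j}\sqrt{e_kq_{k+1}}.\tag{16}
$$

The second is due to Stieltjes; see [7]. Any distinct positive nodes $\mu_a$ and positive weights $\omega_a$ with sum 1 arise from exactly one matrix in $\mathcal B_j$, namely the one with

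$$
q_{j+1-k}=\frac{H_k^{(1)}H_{k-1}^{(0)}}{H_k^{(0)}H_{k-1}^{(1)}},\qquad e_{j-k}=\frac{H_{k+1}^{(0)}H_{k-1}^{(1)}}{H_k^{(0)}H_k^{(1)}},\tag{17}
$$

where the Hankel determinants are

$$
H_k^{(\kappa)}=\sum_{|S|=k}\ \prod_{a\in S}\omega_a\mu_a^\kappa\prod_{a,b\in S,\ a<b}(\mu_a-\mu_b)^2 .
$$

Put $\Omega(X)=q_m\,e_1\cdots e_{m-1}$. The next lemma gives the uncertainty that remains after $i$ trial sweeps.

**Lemma 6.1** (Indistinguishable matrices). *Let $X\in U_{\eta/2}$, $0\le i\le\nu$ and $t_1,\dots,t_i\in[0,q_m]$. For every sufficiently small $\epsilon>0$ there are $X^+,X^-\in U_\eta$, indistinguishable from $X$ after $t_1,\dots,t_i$, such that*

$$
\pm\big(\delta(X^\pm)-\delta(X)\big)\asymp\epsilon\,\Omega(X)\prod_{l\le i}|\delta(X)-t_l|.
$$

*Their elements differ from those of $X$ by relative amounts $O(\epsilon)$. The constants and the range of $\epsilon$ do not depend on $X$ or on the $t_l$.*

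*Proof.* The nodes $\mu_a$ of $X$ are close to the distinct positive numbers $g_1,\dots,g_j$. Hence $|\chi'(\mu_a)|\asymp1$, and $\chi\asymp1$ on $[0,\eta]$. By (16), $\omega_a\ge c\,e_1\cdots e_{j-1}$.

Expand in partial fractions

$$
\pm\,\epsilon\,e_1\cdots e_{j-1}\,\frac{\prod_{l\le i}(t-t_l)}{\chi(t)}=\sum_{a=1}^j\frac{\omega_a'}{\mu_a-t}.\tag{18}
$$

Since $i\le j-2$, we have $\sum_a\omega_a'=0$. Moreover, $|\omega_a'|\le C\epsilon\,e_1\cdots e_{j-1}\le C\epsilon\,\omega_a$.

Replace the leading $j\times j$ block of $X$ by the matrix with nodes $\mu_a$ and weights $\omega_a+\omega_a'$. Every term of $H_k^{(\kappa)}$ is positive, so by (17) the elements change by relative amounts $O(\epsilon)$. In particular, the new matrix lies in $U_\eta$.

The function $1/d_j$ changes by (18), which vanishes at $t_1,\dots,t_i$. So the new matrix is indistinguishable from $X$. By (10), the change in $d_j(\delta(X))$ has absolute value $\asymp\epsilon\,e_1\cdots e_{j-1}\prod_l|\delta(X)-t_l|$, and its sign can be chosen in (18). Lemma 5.1 completes the proof. □

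**Theorem 6.1** (Upper limit with trial sweeps). *Let $\nu+2\le j\le m-1$.*

(a) *A complete run that is certified with $\nu$ trial sweeps has rate at most $2^\nu+1$.*

(b) *Let an arbitrary deterministic rule on $U_\eta$ choose $\nu$ trial shifts in $[0,q_m]$ and then a shift $s$, each as a function of the data received so far. For every $Y\in U_{\eta/4}$ there is $X\in U_\eta$, with the same $e_j,q_{j+1},\dots,q_m$, on which $|s-\delta(X)|\ge c\,\Omega(Y)^{2^\nu}$.*

*Proof.* (a) Put $\xi_i=|t_i-\delta_n|$ and $\Omega=\Omega(B^{(n)})$. Apply Lemma 6.1 to $B^{(n)}$ and $t_1,\dots,t_{i-1}$, with $\epsilon$ fixed. By certification, $t_i\le\delta(X^-)$ or $t_i\ge\delta(X^+)$. In either case,

$$
\xi_i\ge c\,\Omega\prod_{l<i}\xi_l\qquad(i=1,\dots,\nu+1).\tag{19}
$$

Induction gives $\xi_i\ge(c\Omega)^{2^{i-1}}$, and so $\delta_{n+1}=\xi_{\nu+1}\ge(c\Omega)^{2^\nu}$. By (5), $\Omega\ge\rho^nE_{n+1}$ for some $\rho>0$ and all large $n$. Then (11) gives $E_{n+2}\ge\tilde\rho^{\,n}E_{n+1}^{2^\nu+1}$ for some $\tilde\rho>0$.

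(b) Write $t_{\nu+1}=s$ and $Y_0=Y$. Suppose that the first $i$ choices of the rule on $Y_{i-1}$ are $t_1,\dots,t_i$. Apply Lemma 6.1 to $Y_{i-1}$ and $t_1,\dots,t_{i-1}$, and let $Y_i$ be the matrix that moves $\delta$ away from $t_i$. The rule makes the same first $i$ choices on $Y_i$, and

$$
|t_i-\delta(Y_i)|\ge c\,\epsilon\,\Omega(Y_{i-1})\prod_{l<i}|t_l-\delta(Y_{i-1})|.
$$

Fix $\epsilon$ so small that all $Y_i$ stay in $U_{\eta/2}$ with $\Omega(Y_i)\asymp\Omega(Y)$. By the upper estimate in Lemma 6.1, we may also arrange that step $i$ changes each earlier distance $|t_l-\delta|$ by at most half of its value. For $X=Y_{\nu+1}$, the distances $\xi_i=|t_i-\delta(X)|$ then satisfy (19) with $\Omega=\Omega(Y)$. We conclude as in (a). □

Part (b) concerns a nearby matrix and not the run itself. It shows that even with uncertified trial shifts, an admissible rule cannot achieve a one-step estimate $Q_{n+1}E_{n+1}=O((Q_nE_n)^p)$ with $p>2^\nu+1$ throughout $U_\eta$. To see this, let $q_me_{m-1}\to0$ in $Y$ with the other elements fixed.

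The following strategy attains the limit. It never produces an inadmissible final shift.

**Algorithm 6.1** (Shift from $\nu$ trial sweeps).

1. If $q_m>\gamma(B)$, return the shift (15) with $w=2$.
2. Otherwise set $t_1=q_m$. For $i=1,\dots,\nu$:
   - obtain $R(t_i)$ from a sweep with shift $t_i$;
   - let $P_i$ be the polynomial of degree less than $i$ that interpolates $R$ at $t_1,\dots,t_i$;
   - let $t_{i+1}$ be the largest zero in $(0,q_m)$ of $f_i(t)=q_m-t-e_{m-1}q_mP_i(t)$.
3. Return $t_{\nu+1}$.

The value $t_2=q_m+d_m(q_m)$ is Rutishauser's shift. The equation for $t_3$ is linear and the equation for $t_4$ is quadratic. The cost of solving these equations does not depend on $m$.

**Lemma 6.2.** *If $q_m\le\gamma(B)$, all $t_i$ exist, and $0<t_2<\dots<t_{\nu+1}<\delta(B)<t_1$.*

*Proof.* Write $\delta=\delta(B)$. By Lemma 5.2, $T-tI$ is positive definite for $0\le t\le q_m$. By (2), the divided differences of $R$ on this interval satisfy

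$$
R[t_1,\dots,t_i,t]=\Big[(T-tI)^{-1}\prod_{l\le i}(T-t_lI)^{-1}\Big]_{m-1,m-1}>0.\tag{20}
$$

In particular, $d_m$ is strictly decreasing there, with zero $\delta$. The interpolation error formula gives

$$
f_i(t)-d_m(t)=e_{m-1}q_m\,R[t_1,\dots,t_i,t]\prod_{l\le i}(t-t_l).\tag{21}
$$

For $i=1$ the zero is $t_2=q_md_{m-1}(t_1)/(d_{m-1}(t_1)+e_{m-1})$, which lies in $(0,q_m)$. By (21), $d_m(t_2)>0$, so $t_2<\delta$.

Let $i\ge2$, and assume the stated order up to $t_i$. On $(t_i,t_1)$ exactly one factor of the product in (21) is negative. Hence $f_i<d_m\le0$ on $[\delta,t_1)$, while $f_i(t_i)=d_m(t_i)>0$. The largest zero in $(0,q_m)$ therefore lies in $(t_i,\delta)$. □

On $U_\eta$ we have $q_m\le\gamma$, and each $t_i$ is a function of the data received before it. Lemma 6.2 thus shows that complete runs of this strategy are certified.

**Theorem 6.2** (Attainment with trial sweeps). *For every $\nu\ge1$ and every $B\in\mathcal B_m$, the dqds with the shift of Algorithm 6.1 satisfies*

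$$
\lim_{n\to\infty}\frac{E_{n+1}}{E_n^{\,2^\nu+1}}=\frac1{(\sigma_{m-1}^2-\sigma_m^2)^{2^\nu}}.
$$

*Proof.* By Lemma 5.2, $t_2$ exceeds the value $\ell$ for $w=2$. So the shift is never smaller than (15) with $w=2$. It is therefore nondegenerate, the run is complete, and step 2 is used for all large $n$.

Put $\theta=Q_nE_n/g^2$ and $\xi_i=|t_i-\delta_n|/g$. By (11), $\xi_1\sim\theta\sim E_{n+1}/g$. As $n\to\infty$, the divided difference (20) tends to $g^{-(i+1)}$, and $d_m'\to-1$ uniformly on $[0,Q_n]$. Evaluating (21) at $t_{i+1}$, we obtain

$$
\xi_{i+1}\sim\theta\prod_{l\le i}\frac{|t_{i+1}-t_l|}g.
$$

All factors are bounded and $\theta\to0$. Hence $\xi_{i+1}=o(|t_{i+1}-t_l|)$ for each $l\le i$, and so $|t_{i+1}-t_l|/g\sim\xi_l$. Induction gives $\xi_{i+1}\sim\theta^{2^i}$.

In particular, $\delta_{n+1}/g=\xi_{\nu+1}\sim(E_{n+1}/g)^{2^\nu}$. The claim follows from (11). □

For $\nu=1$ we recover the cubic convergence proved in [1]. An iteration with $\nu$ trial sweeps uses $\nu+1$ sweeps in all, and $2^\nu+1<2^{\nu+1}$. Measured by the rate per sweep, every strategy covered by Theorem 6.1(a) is therefore slower than the shift (15), which uses no trial sweep.

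## 7 A numerical example

We compare the shift (9) with the Johnson shift on an example small enough to check by hand. Let $m=2$ and $q_1=q_2=e_1=1$, so that $g=\sqrt5$. With $p=(1+\sqrt5)/2$, Theorem 4.3 predicts $E_n/E_{n-1}^p\to g^{1-p}\approx0.608$ for the shift (9).

Table 1: The element $E_n$ for the two shifts

| $n$ | Johnson shift | shift (9) | $E_n/E_{n-1}^p$ for (9) |
|---|---|---|---|
| 4 | $7.1\times10^{-5}$ | $6.4\times10^{-4}$ | 0.449 |
| 5 | $3.8\times10^{-7}$ | $4.8\times10^{-6}$ | 0.707 |
| 6 | $1.5\times10^{-10}$ | $1.4\times10^{-9}$ | 0.550 |
| 7 | $1.3\times10^{-15}$ | $2.9\times10^{-15}$ | 0.647 |
| 8 | $3.0\times10^{-23}$ | $1.7\times10^{-24}$ | 0.585 |
| 9 | $1.1\times10^{-34}$ | $2.3\times10^{-39}$ | 0.623 |

The ratios alternate around the limit, in agreement with the negative multiplier $1-p$ in the proof of Theorem 4.3. The Johnson shift is ahead until $n=7$, so the advantage of (9) is an asymptotic one.

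## 8 Conclusion

We have determined the optimal convergence rate of the dqds algorithm for four classes of shifts. Under the assumptions stated with each theorem, it is $3/2$ for symmetric Gershgorin-type bounds, $(1+\sqrt5)/2$ for general ones, $2$ for local shifts, and $2^\nu+1$ for certified strategies with $\nu$ trial sweeps. The rates of the Johnson and Rutishauser shifts are thus the best possible for the information they use, in the first and last of these classes. All statements are asymptotic and assume exact arithmetic. We have not studied the number of iterations needed at a fixed working precision.
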